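# Nyström Method with One Set of Landmarks for All Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nyström landmarks for the Gaussian kernel are often chosen in the instance space, for example by $K$-means clustering, and then kept while the bandwidth is tuned. The known relative error guarantees for arbitrary data, however, hold for one bandwidth at a time. We ask how many landmarks it takes to serve all bandwidths at once, and determine this number up to a factor $\ln^2K$. For fixed $\varepsilon$, any $n$ points in any dimension contain $\mathcal O(K^2\ln^2K+K\ln n)$ landmarks whose rank $K$ Nyström approximation has trace norm error within $1+\varepsilon$ of the optimum at every bandwidth. Conversely, $\Omega(K^2+K\ln n)$ landmarks are necessary, even for data on a line and landmarks placed anywhere. With fewer than $\lfloor K^2/4\rfloor$ landmarks no finite approximation factor is possible. If the ratio of the largest to the smallest distance is polynomial in $n$, then $\mathcal O(K\ln K\ln n)$ landmarks suffice. The main tool is a dimension-free bound on the growth of the effective dimension with the bandwidth, which we derive from the strong subadditivity of entropy.

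## 1. Introduction

We study the Nyström method (Williams & Seeger, 2001) when its landmarks have to be fixed before the bandwidth of the kernel is known. The method replaces a kernel matrix by the Gram matrix of the projections of the instances onto the span of a few landmarks. For a single matrix the required number of landmarks is well understood: $\mathcal O(K/\varepsilon)$ of them bring the trace norm error within a factor $1+\varepsilon$ of that of the best rank $K$ approximation (Deshpande et al., 2006; Guruswami & Sinop, 2012). These landmarks depend on the matrix, and a change of bandwidth voids the guarantee.

Oglic & Gärtner (2017) give a geometric reason to hope for more. Building on Burges (1999), they observe that the Gaussian feature map sends the data to a flat manifold on which the geodesic distance is a multiple of the Euclidean one. They use this to explain why centroids computed in the instance space make good landmarks. In their argument the bandwidth only rescales the metric, so the same landmarks are recommended for every bandwidth. Their experiments also sweep the bandwidth, from matrices of very low numerical rank to matrices close to the identity. This suggests a question that, to our knowledge, has not been studied:

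*Does every dataset have a small set of landmarks that is nearly optimal at all bandwidths simultaneously, and how small can it be?*

We show that such a set always exists. Its size depends neither on the dimension nor on the range of bandwidths, and only logarithmically on the number of instances (Theorem 8). We also show that ignoring the bandwidth has a price: the worst case size is quadratic in $K$, and the logarithm of $n$ cannot be removed (Theorem 9). An ingredient of independent interest is an inequality for Hadamard powers (Theorem 3). It implies that an effective dimension $k$ grows by at most a constant factor when the bandwidth parameter is multiplied by $1+1/\log_2(2k)$, whatever the data, the dimension and the regularization parameter.

Section 2 fixes the notation and Section 3 presents the results. Section 4 compares them with earlier work and returns to instance space centroids. Section 5 constructs the datasets behind the lower bound. The remaining proofs are in Appendix A.

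## 2. Nyström Method

This section recalls the variational description of the method and the three known selection results that we use.

Let $X=(x_1,\dots,x_n)$ be points in $\mathbb R^d$, with repetitions allowed. Let $H_\gamma$ be their kernel matrix for
$$h_\gamma(x,y)=\exp(-\gamma\|x-y\|^2/2).$$
Like Oglic & Gärtner (2017), we call $\gamma>0$ the bandwidth and write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms. The *spread* $\Delta$ of $X$ is the ratio of its largest to its smallest nonzero distance. The Hadamard product is written $\circ$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Constants denoted by $C$ or hidden in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

Let $A\succeq0$ be the Gram matrix of vectors $\varphi_1,\dots,\varphi_n$, with eigenvalues $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, padded with zeros. Its best rank $K$ approximation $[A]_K$ has trace norm error
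$$T_K(A)=\sum_{a>K}\lambda_a(A).$$
For a set of landmarks $S\subset\{1,\dots,n\}$, the Nyström approximation is $\tilde A_S=A_{:,S}A_{S,S}^{+}A_{S,:}$. Its residual $\Xi(A,S)=A-\tilde A_S$ satisfies
$$v^\top\Xi(A,S)\,v=\min_{\operatorname{supp}w\subset S}(v-w)^\top A(v-w).\tag{1}$$
Thus the residual increases with $A$ in the order $\preceq$ and decreases with $S$. We write $L(A,S)=\operatorname{tr}\Xi(A,S)$. After truncation to rank $K$ the error is
$$L_K(A,S)=\big\|A-[\tilde A_S]_K\big\|_1=\min_W\ \operatorname{tr}\,(I-W)^\top A(I-W),\tag{2}$$
where $W$ ranges over the matrices of rank at most $K$ whose rows outside $S$ vanish. Equivalently, $L_K(A,S)$ is the minimum of $\sum_i\operatorname{dist}(\varphi_i,U)^2$ over subspaces $U\subset\operatorname{span}\{\varphi_s:s\in S\}$ of dimension at most $K$. Since $L_K(A,S)=\operatorname{tr}A-\sum_{a\le K}\lambda_a(\tilde A_S)$, Weyl's inequalities give
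$$T_K(A)\le L_K(A,S)\le T_K(A)+\min\big\{L(A,S),\ K\|\Xi(A,S)\|_\infty\big\}.\tag{3}$$

We abbreviate $T(\gamma)=T_K(H_\gamma)$ and say that $S$ is **$\varepsilon$-accurate at $\gamma$** if
$$L_K(H_\gamma,S)\le(1+\varepsilon)\,T(\gamma).$$
Throughout, $0<\varepsilon\le1$. Supersets of accurate sets are accurate. If $X$ has at most $K$ distinct points, they form an exact set of landmarks. In the upper bounds we therefore assume that there are more, so that $T(\gamma)>0$.

The *effective dimension* of $A$ is $N(A)=\operatorname{tr}A(I+A)^{-1}$. It is monotone and subadditive, and $N(tA)\le tN(A)$ for $t\ge1$. For integers $k\ge1$,
$$N(A)\le k+T_k(A),\qquad\qquad N(A)\le k\ \Longrightarrow\ T_{2k}(A)\le2k.\tag{4}$$
The implication holds because at most $2k$ eigenvalues exceed one, and the others satisfy $\lambda\le2\lambda/(1+\lambda)$.

**Theorem 1.** *Let $A\succeq0$ be an $n\times n$ matrix and $k\ge1$ an integer.*

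*(a) [Guruswami & Sinop (2012)] Some $S$ with $|S|\le2k$ satisfies $L(A,S)\le2T_k(A)$.*

*(b) [Deshpande et al. (2006)] Let $p$ be a probability vector with $\Xi(A,S_0)_{ii}\le\beta p_i$ for all $i$. If $S_1$ consists of $s$ independent samples from $p$, then $\mathbb E\,L_K(A,S_0\cup S_1)\le T_K(A)+K\beta/s$.*

*(c) [Cohen et al. (2016)] If $\|Y\|_\infty\le1$ and $\|Y\|_2^2\le k$, then some diagonal matrix $D\succeq0$ with $\mathcal O(k)$ nonzero entries satisfies $\|Y^\top Y-Y^\top DY\|_\infty\le1/2$.*

Parts (a) and (b) together show that for every $0<\eta\le1$ there is a set $S$ with
$$|S|\le5K/\eta,\qquad L_K(A,S)\le(1+\eta)T_K(A).\tag{5}$$

## 3. One Set of Landmarks for All Bandwidths

We first compare kernel matrices at nearby bandwidths and obtain landmarks for short intervals. We then treat intervals of arbitrary length on which the data consists of tight, distant clusters. A bounded number of intervals of these two kinds covers all bandwidths, which gives the upper bound. The section ends with the lower bound.

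The comparison in one direction is elementary. Part (a) below is due to Bapat & Sunder (1985).

**Proposition 2.** *(a) If $A\succeq0$ and $R$ is a correlation matrix, then $T_r(A)\le T_r(A\circ R)$ for all $r$.*

*(b) For fixed $S$ and $i$, the quantities $T(\gamma)$, $\Xi(H_\gamma,S)_{ii}$ and $L_K(H_\gamma,S)$ are nondecreasing in $\gamma$.*

One could now select fresh landmarks each time $T(\gamma)$ grows by a constant factor. This gives no finite bound, because $T(\gamma)\to0$ as $\gamma\to0$. It is also wasteful on bounded ranges: for data on a line and small $\gamma$, doubling $\gamma$ multiplies $T(\gamma)$ by about $2^K$. The effective dimension varies much more slowly.

**Theorem 3.** *Let $Q$ be a correlation matrix, $c>0$, and $f(t)=t/(1+t)$. For all integers $1\le j\le k$ and $r\ge1$,*
$$\sum_{a\le r}f\big(\lambda_a(cQ^{\circ k})\big)\le r^{\,1-j/k}\,N(cQ^{\circ j}).$$
*In particular, $N(cH_{\gamma'})\le n^{1-\gamma/\gamma'}N(cH_\gamma)$ whenever $\gamma\le\gamma'$.*

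Taking $r=\operatorname{rank}Q^{\circ k}$ and letting $c\to\infty$ gives $(\operatorname{rank}Q^{\circ k})^{1/k}\le(\operatorname{rank}Q^{\circ j})^{1/j}$. This is a weak form of the bound of Macaulay (1927) on the growth of Hilbert functions, and Theorem 3 can be read as a version of it for numerical rank. The freedom in $r$ removes the dependence on $n$.

**Corollary 4.** *Let $\kappa\ge1$ be an integer. If $N(cQ^{\circ j})\le\kappa$ and $j\le k\le j\,(1+1/\log_2(2\kappa))$, then $N(cQ^{\circ k})\le8\kappa$.*

From now on let $q=\lceil\log_2(6K)\rceil$.

**Proposition 5.** *Let $0<\gamma_0\le\gamma_1$, and suppose that $T(\gamma_1)\le2T(\gamma_0)$ or $\gamma_1\le(1+1/q)\gamma_0$. Then some set of $\mathcal O\big(\frac K\varepsilon\ln\frac2\varepsilon\big)$ landmarks is $\varepsilon$-accurate on all of $[\gamma_0,\gamma_1]$.*

For fixed $\varepsilon$, a range $[\gamma_{\min},\gamma_{\max}]$ is therefore served by $\mathcal O\big(K\ln(2K)\ln(2\gamma_{\max}/\gamma_{\min})\big)$ landmarks. To remove the dependence on the range, we will drop the interactions between distant clusters and replace the kernel within each cluster by a polynomial. Entrywise estimates cannot justify these steps, since $T(\gamma)$ may be arbitrarily small. The following estimates are multiplicative and allow points to be arbitrarily close to each other.

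**Proposition 6.** *Let $Y$ be a list of at most $m$ points in $\mathbb R^d$.*

*(a) Split $Y$ into groups so that points in different groups are at distance at least $R/\sqrt\gamma$. Let $H$ be the kernel matrix of $Y$ at bandwidth $\gamma$, and let $B$ be obtained from it by setting the entries between groups to zero. Then*
$$(1-\eta)B\preceq H\preceq(1+\eta)B,\qquad\eta=2m^{3/2}/R.$$

*(b) If the points have norm at most one and $G$ is their matrix of inner products, then for every integer $J\ge1$,*
$$\sum_{j>J}\frac{G^{\circ j}}{j!}\preceq\frac{m^3}{J}\sum_{j\ge0}\frac{G^{\circ j}}{j!}.$$

We apply these estimates only to small principal submatrices, with $m$ independent of $n$. A second use of Corollary 4, now with the polynomial degree in the role of the bandwidth, gives the following result.

**Proposition 7.** *There is a number $\Lambda=\Lambda(K,\varepsilon)$, with $4(K+1)^{3/2}\le\Lambda\le(CK/\varepsilon)^7$, that has the following property. Let $0<\gamma_0\le\gamma_1$. Suppose that $X$ is partitioned into cells, each contained in a ball of radius $1/(\Lambda\sqrt{\gamma_1})$, and that points in different cells are at distance at least $\Lambda/\sqrt{\gamma_0}$. Then some set of $\mathcal O\big(\frac K\varepsilon\ln(2K)\ln\frac{2K}\varepsilon\big)$ landmarks is $\varepsilon$-accurate on all of $[\gamma_0,\gamma_1]$.*

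A farthest-first traversal of the data decides which proposition to use at which bandwidth. This leads to our main result.

**Theorem 8.** *For every $X$, every $K\ge1$ and every $0<\varepsilon\le1$, there is a set $S$ of instances that is $\varepsilon$-accurate at all $\gamma>0$ and satisfies*
$$|S|\le C\,\frac K\varepsilon\ln\frac2\varepsilon\cdot\min\Big\{\ln n+K\ln(2K)\ln\frac{2K}\varepsilon,\ \ \ln(2K)\ln\frac{2K\Delta}\varepsilon\Big\}.$$

The lower bound holds in a more permissive setting, with arbitrary landmarks and no truncation to rank $K$. For a finite set $Z$ in any Euclidean space containing $X$, let $\xi_\gamma(x,Z)$ be the squared feature space distance of $x$ from the span of $Z$. The trace norm error of the Nyström approximation is then $L_\gamma(Z)=\sum_i\xi_\gamma(x_i,Z)$.

**Theorem 9.** *Let $K\ge2$ and $\alpha\ge1$. Call $Z$ admissible if $L_\gamma(Z)\le\alpha T(\gamma)$ for all $\gamma>0$.*

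*(a) There is a dataset of $\lfloor K^2/4\rfloor$ points on a line for which every admissible $Z$ has $|Z|\ge\lfloor K^2/4\rfloor$.*

*(b) Let $M=\lceil8\alpha\rceil+1$ and $n\ge KM$. There is a dataset of at most $n$ points on a line for which every admissible $Z$ has $|Z|\ge\frac{K-1}2\lfloor\log_M(n/K)\rfloor$.*

**Corollary 10.** *Fix $\varepsilon$, and let $K\ge2$ and $n\ge K^2$. Over datasets with at most $n$ points, the worst case number of landmarks needed for relative error $1+\varepsilon$ at all bandwidths is*
$$\Omega(K^2+K\ln n)\qquad\text{and}\qquad\mathcal O(K^2\ln^2K+K\ln n),$$
*with constants depending only on $\varepsilon$. This holds whether or not the landmarks must be instances, and whether or not the approximation is truncated to rank $K$.*

The term $K\ln n$ is thus tight, and the quadratic term is tight up to $\ln^2K$. We do not know whether this last factor is needed. The second bound in Theorem 8 shows that quadratic growth requires many length scales. For spread polynomial in $n$, it gives $\mathcal O(K\ln K\ln n)$ landmarks.

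Since the dimension plays no role, Theorem 8 extends to all families $\exp(-\gamma\psi(x,y))$ in which $\psi$ is conditionally negative definite and vanishes on the diagonal. Such a $\psi$ is a squared Euclidean distance after an embedding (Schoenberg, 1938), and the spread is then measured in that embedding. Examples are $\psi=\|x-y\|^p$ with $0<p\le2$, which includes the Laplace kernel, and the $\ell_1$ distance.

## 4. Discussion

We begin with the guarantees available for a fixed kernel, continue with methods for parameter-dependent matrices, and then state what our results imply for clustering in the instance space.

### 4.1. Related Approaches

For a fixed matrix, relative trace norm guarantees are known for determinantal sampling (Belabbas & Wolfe, 2009; Guruswami & Sinop, 2012), adaptive sampling and randomly pivoted Cholesky (Deshpande et al., 2006; Chen et al., 2025), and ridge leverage scores (Musco & Musco, 2017). Epperly et al. (2026) give a recent survey. In all these methods the selection depends on the kernel. Theorem 9 shows that some dependence is unavoidable for any method that uses a number of landmarks nearly linear in $K$.

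The closest positive result that we know is the universal sampling theorem of Avron et al. (2019). For the uniform measure on an interval, they give one sampling density that serves every stationary kernel of a given effective dimension, with only logarithmic overhead. Our upper bound concerns a narrower family of kernels, but it holds for arbitrary data in any dimension. Our lower bound shows that a logarithmic overhead is impossible for general data on the line, already for Gaussian kernels.

Existing bounds on the effective dimension of Gaussian kernel matrices are stated in terms of the dimension and the size of the domain (Avron et al., 2017; Janz et al., 2026). Theorem 3 instead compares two bandwidths on the same data. Its proof uses the quantum form of the inequality of Han (1978), a standard consequence of strong subadditivity (Lieb & Ruskai, 1973). The polynomial behavior of kernels as $\gamma\to0$ is known as the flat limit (see Barthelmé & Usevich, 2021). It underlies Proposition 7 and Section 5.

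### 4.2. Parameter-Dependent Matrices

Kressner et al. (2020) greedily build a common index set for a family of covariance matrices. Their method uses an affine expansion of the family and certifies the trace error a posteriori on a finite set of parameters. Park & Nakatsukasa (2024) observe that the indices of a CUR decomposition can often be reused as the parameter changes, and they update them when an error estimate becomes too large. Kressner & Lam (2024) analyze the reuse of one dense random sketch, which does not select landmarks.

For Gaussian kernels, our results bound a priori how large a common index set has to be, over the whole continuum of bandwidths. Theorem 8 is an existence result. Its construction works with full $n\times n$ matrices, and finding such landmarks in time nearly linear in $n$ remains open.

### 4.3. Instance Space Centroids as Landmarks

Uniform sampling, Euclidean $K$-means++ and instance space $K$-means all ignore the bandwidth. By Theorem 9(a), no such rule achieves a finite relative error with fewer than $\lfloor K^2/4\rfloor$ landmarks. Randomization does not help. The proof uses only $K-1$ bandwidths, so at one of them the expected error is at least $\alpha T(\gamma)/(K-1)$, and $\alpha$ is arbitrary. The size of the dataset does not depend on $\alpha$, so the conclusion holds in every Schatten norm. It does not apply to kernel $K$-means++, which uses the bandwidth.

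On the positive side, Theorem 8 confirms that good landmarks are determined by the Euclidean geometry of the data alone. In the error measure of Oglic & Gärtner (2017), its set $S$ gives, for every $H=H_\gamma$,
$$\frac{\|H-[\tilde H_S]_K\|_2}{\|H-[H]_K\|_2}\le(1+\varepsilon)\sqrt{n-K}.$$
This follows from $\|\cdot\|_2\le\|\cdot\|_1$ and the Cauchy–Schwarz inequality. Their bound uses fewer landmarks, but it holds for one bandwidth and contains a factor $\ln K$ and a data-dependent additive term.

## 5. Hard Datasets

This section proves Theorem 9. Both datasets consist of groups of points, and each group becomes decisive at its own bandwidth. We first show that a group cannot be served from far away.

**Lemma 11.** *Let $D$ consist of $k$ distinct points, and let $\mu$ be the smallest eigenvalue of its kernel matrix at bandwidth $\gamma$. Let $|Z|+k\le m$ and $R=4m^{5/2}$. If fewer than $k$ points of $Z$ lie within distance $R/\sqrt\gamma$ of $D$, then $\sum_{x\in D}\xi_\gamma(x,Z)\ge\mu/2$.*

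*Proof.* Cut $(0,R]$ into $m$ intervals of length $4m^{3/2}$. One of them contains none of the numbers $\sqrt\gamma\operatorname{dist}(z,D)$, $z\in Z$. Let $Z'$ be the set of landmarks below this gap, so that $|Z'|<k$. Proposition 6(a) applies to the groups $D\cup Z'$ and $Z\setminus Z'$ with $\eta=1/2$. By (1), $\xi_\gamma(x,Z)\ge\xi_\gamma(x,Z')/2$ for $x\in D$. The span of $Z'$ has dimension less than $k$, so $\sum_{x\in D}\xi_\gamma(x,Z')\ge\mu$. ∎

*Proof of Theorem 9(a).* For $i=1,\dots,K-1$ let $k_i=\lfloor(i+1)/2\rfloor$. These numbers sum to $n=\lfloor K^2/4\rfloor$. Put $m=2n$ and $R=4m^{5/2}$. We construct groups $D_i\subset\mathbb R$ of $k_i$ distinct points and bandwidths $\gamma_i$, in order of increasing $i$. Write $\mu_i>0$ for the smallest eigenvalue of the kernel matrix of $D_i$ at $\gamma_i$. Step $i$ has three parts.

1. Choose $D_i$ so small that $n\gamma_j\operatorname{diam}(D_i)^2\le\mu_j/(8\alpha)$ for all $j<i$.
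2. Choose $\gamma_i$ so small that the kernel matrix of $D_1\cup\dots\cup D_{i-1}$ at $\gamma_i$ has $T_{k_i}\le\mu_i/(8\alpha)$.
3. Translate $D_i$ until its $R/\sqrt{\gamma_i}$-neighborhood is disjoint from the $R/\sqrt{\gamma_j}$-neighborhood of each earlier $D_j$. This does not affect the first two conditions.

To see that the second part is possible, split the series
$$h_\gamma(x,y)=e^{-\gamma x^2/2}e^{-\gamma y^2/2}\sum_{j\ge0}(\gamma xy)^j/j!$$
after its first $k_i$ terms. These terms have rank at most $k_i$, so on the earlier groups $T_{k_i}$ is at most a constant times $\gamma^{k_i}$ as $\gamma\to0$. On $D_i$ the same terms factor through an invertible Vandermonde matrix, so the smallest eigenvalue is at least a positive constant times $\gamma^{k_i-1}$. The constants depend on the points, which are already fixed.

Let $X$ be the union of the groups. At bandwidth $\gamma_i$, consider the span of an optimal $k_i$-dimensional subspace for the earlier groups, the features of $D_i$, and the feature of one point from each later group. Its dimension is at most $2k_i+K-1-i\le K$. Since $\xi_\gamma(x,\{z\})\le\gamma|x-z|^2$, the first two conditions give $T(\gamma_i)\le\mu_i/(4\alpha)$.

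If $|Z|<n$, then the neighborhood of some $D_i$ contains fewer than $k_i$ landmarks. Lemma 11 gives $L_{\gamma_i}(Z)\ge\mu_i/2>\alpha T(\gamma_i)$. ∎

*Proof of Theorem 9(b).* Put $p=\lfloor\log_M(n/K)\rfloor$, $m=pK$, $R=4m^{5/2}$ and $b=5RKM$. For $i=1,\dots,p$, level $i$ consists of the locations $b^i,2b^i,\dots,(K-1)b^i$, each repeated $w_i=M^{p-i}$ times. There are at most $KM^p\le n$ points in total. Let $\gamma_i=(3R/b^i)^2$, and surround each location of level $i$ by a ball of radius $R/\sqrt{\gamma_i}=b^i/3$. All these balls are disjoint.

At bandwidth $\gamma_i$, project onto the span of the features of the origin and of level $i$. A point $x$ of an earlier level contributes at most $\gamma_ix^2$ to the error, and a point of a later level at most one. Hence
$$T(\gamma_i)\le(K-1)w_i\Big(9R^2K^2\sum_{s\ge1}\frac{M^s}{b^{2s}}+\sum_{s\ge1}M^{-s}\Big)\le\frac{2(K-1)w_i}{M-1}\le\frac{(K-1)w_i}{4\alpha}.$$
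If $|Z|<p(K-1)/2$, then at some level $i$ more than half of the balls contain no landmark. Applying Lemma 11 with $k=1$ to their centers gives $L_{\gamma_i}(Z)>(K-1)w_i/4\ge\alpha T(\gamma_i)$. ∎

## References

Alaoui, A. E. and Mahoney, M. W. Fast randomized kernel ridge regression with statistical guarantees. In *NIPS*, 2015.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. In *ICML*, 2017.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. A universal sampling method for reconstructing signals with simple Fourier transforms. In *STOC*, 2019.

Bapat, R. B. and Sunder, V. S. On majorization and Schur products. *Linear Algebra and its Applications*, 1985.

Bargmann, V. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 1961.

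Barthelmé, S. and Usevich, K. Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications*, 2021.

Belabbas, M.-A. and Wolfe, P. J. Spectral methods in machine learning and new strategies for very large datasets. *PNAS*, 2009.

Berger, C. A. and Shaw, B. I. Selfcommutators of multicyclic hyponormal operators are always trace class. *Bulletin of the AMS*, 1973.

Burges, C. J. C. Geometry and invariance in kernel based methods. In *Advances in Kernel Methods*. MIT Press, 1999.

Chen, Y., Epperly, E. N., Tropp, J. A., and Webber, R. J. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics*, 2025.

Cohen, M. B., Nelson, J., and Woodruff, D. P. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016. arXiv:1507.02268.

Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

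Epperly, E. N., Kressner, D., and Nakatsukasa, Y. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.

Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

Han, T. S. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 1978.

Janz, D., Akhavan, A., and Tsybakov, A. B. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

Kressner, D. and Lam, H. Y. Randomized low-rank approximation of parameter-dependent matrices. *Numerical Linear Algebra with Applications*, 2024.

Kressner, D., Latz, J., Massei, S., and Ullmann, E. Certified and fast computations with shallow covariance kernels. *Foundations of Data Science*, 2020.

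Lieb, E. H. and Ruskai, M. B. Proof of the strong subadditivity of quantum-mechanical entropy. *Journal of Mathematical Physics*, 1973.

Macaulay, F. S. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 1927.

Musco, C. and Musco, C. Recursive sampling for the Nyström method. In *NIPS*, 2017.

Oglic, D. and Gärtner, T. Nyström method with kernel K-means++ samples as landmarks. In *ICML*, 2017.

Park, T. and Nakatsukasa, Y. Low-rank approximation of parameter-dependent matrices via CUR decomposition. arXiv:2408.05595, 2024.

Schoenberg, I. J. Metric spaces and positive definite functions. *Transactions of the AMS*, 1938.

Williams, C. K. I. and Seeger, M. Using the Nyström method to speed up kernel machines. In *NIPS*, 2001.

## A. Proofs

### Proof of Proposition 2

(a) We may assume $r\le n$. Then
$$T_r(A)=\min\{\operatorname{tr}AY:\ 0\preceq Y\preceq I,\ \operatorname{tr}Y=n-r\}.$$
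By the Schur product theorem, $Y\circ R$ is feasible whenever $Y$ is. The claim follows from $\operatorname{tr}(A\circ R)Y=\operatorname{tr}A(Y\circ R)$.

(b) Let $\gamma<\gamma'$. Since $H_{\gamma'}=H_\gamma\circ H_{\gamma'-\gamma}$, part (a) covers $T$. Moreover $H_{\gamma'}=\mathbb E\,UH_\gamma U^*$, where $U=\operatorname{diag}(e^{\mathrm i\langle\omega,x_j\rangle})$ and $\omega\sim\mathcal N(0,(\gamma'-\gamma)I)$. Formulas (1) and (2) remain valid for complex Hermitian $A\succeq0$. They express $\Xi(A,S)_{ii}$ and $L_K(A,S)$ as minima of linear functions of $A$, so both are concave. Both are unchanged when $A$ is conjugated by a diagonal unitary matrix, because $\tilde A_S$ is then conjugated by the same matrix. Jensen's inequality completes the proof. ∎

### Proof of Theorem 3

Write $Q$ as the Gram matrix of unit vectors $\varphi_i\in\mathbb R^n$. On $(\mathbb R^n)^{\otimes t}$ define
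$$C_t=c\sum_i(\varphi_i\varphi_i^\top)^{\otimes t},\qquad\Theta_t=f(C_t).$$
The matrices $C_t$ and $cQ^{\circ t}$ have the same nonzero eigenvalues, so $\operatorname{tr}\Theta_j=N(cQ^{\circ j})$. From $\varphi_i\varphi_i^\top\preceq I$ we get $C_k\preceq C_j\otimes I$. Since $f$ is operator monotone,
$$\Theta_k\preceq\Theta_j\otimes I.\tag{6}$$

It suffices to treat $r\le\operatorname{rank}\Theta_k$. Let $\theta_1,\dots,\theta_r$ be the largest eigenvalues of $\Theta_k$, with orthonormal eigenvectors $u_1,\dots,u_r$. Put
$$\nu=\sum_{a\le r}\theta_a,\qquad\rho=\frac1\nu\sum_{a\le r}\theta_au_au_a^\top.$$
The $u_a$ lie in the span of the tensors $\varphi_i^{\otimes k}$. Hence the density matrix $\rho$ is invariant under permutations of the $k$ factors.

Let $\rho_t$ be the marginal of $\rho$ on $t$ factors and $s_t=-\operatorname{tr}\rho_t\ln\rho_t$ its entropy, with $s_0=0$. Strong subadditivity (Lieb & Ruskai, 1973) states that the entropy of a marginal is a submodular function of the set of factors. Here it gives $s_{t-1}+s_{t+1}\le2s_t$, and therefore
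$$s_j\ge(j/k)\,s_k.\tag{7}$$

For $\delta>0$ we have
$$\operatorname{tr}\rho\ln(\Theta_k+\delta I)\le\operatorname{tr}\rho_j\ln(\Theta_j+\delta I)\le\ln\operatorname{tr}(\Theta_j+\delta I)-s_j.$$
The first inequality follows from (6) and the operator monotonicity of the logarithm. The second is the nonnegativity of relative entropy. As $\delta\to0$, the left side tends to $\sum_a(\theta_a/\nu)\ln\theta_a=\ln\nu-s_k$. Using (7) and $s_k\le\ln r$, we conclude that
$$\ln\nu-\ln\operatorname{tr}\Theta_j\le s_k-s_j\le(1-j/k)\ln r.$$

For the Gaussian statement with $\gamma/\gamma'=j/k$, take $Q=H_{\gamma/j}$ and $r=n$. Irrational ratios follow by continuity. ∎

### Proof of Corollary 4

Keep the notation above, and note that $k\le2j$. By (4), there is a projector $\Pi$ of rank at most $2\kappa$ with $\operatorname{tr}(I-\Pi)C_j\le2\kappa$. Since
$$I-\Pi\otimes\Pi\preceq(I-\Pi)\otimes I+I\otimes(I-\Pi),$$
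we get $\operatorname{tr}(I-\Pi\otimes\Pi)C_{2j}\le4\kappa$. With $r=4\kappa^2$, Proposition 2(a) gives
$$T_r(cQ^{\circ k})\le T_r(cQ^{\circ2j})\le4\kappa.$$
So the eigenvalues after the first $r$ contribute at most $4\kappa$ to $N(cQ^{\circ k})$. By Theorem 3, the first $r$ contribute at most $r^{1/\log_2(2\kappa)}\kappa=4\kappa$. ∎

### Proof of Proposition 5

Let $t=T(\gamma_0)$. We first show that
$$T_{32K}(H_{\gamma_1})\le32t.$$
This is clear if $T(\gamma_1)\le2t$. Under the other hypothesis we may assume $\gamma_1=(1+1/q)\gamma_0$. With $c=K/t$, (4) gives $N(cH_{\gamma_0})\le2K$. Corollary 4 with $Q=H_{\gamma_0/q}$, $j=q$ and $k=q+1$ gives $N(cH_{\gamma_1})\le16K$. The claim now follows from (4).

By Theorem 1(a), there is a set $S_0$ with $|S_0|\le64K$ and $L(H_{\gamma_1},S_0)\le64t$. Choose a probability vector $p$ with $\Xi(H_{\gamma_1},S_0)_{ii}\le64t\,p_i$ for all $i$. By Proposition 2, the same inequalities hold at every $\gamma\le\gamma_1$. In particular, (3) shows that $S_0$ is $\varepsilon$-accurate at those $\gamma\le\gamma_1$ for which $T(\gamma)\ge64t/\varepsilon$.

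The function $T$ is continuous and nondecreasing. The rest of $[\gamma_0,\gamma_1]$ can therefore be covered by $u=\mathcal O(\varepsilon^{-1}\ln(2/\varepsilon))$ closed subintervals, on each of which $T$ varies by a factor of at most $1+\varepsilon/3$.

Let $g$ be the right endpoint of one of them, and let $S_1$ be a batch of $\lceil384K/\varepsilon\rceil$ samples from $p$. By Theorem 1(b), the nonnegative variable $L_K(H_g,S_0\cup S_1)-T(g)$ has mean at most $\varepsilon t/6$. It is thus at most $\varepsilon t/3$ with probability at least $1/2$.

Draw $\lfloor\log_2u\rfloor+1$ independent batches. With positive probability, each of the $u$ endpoints has a successful batch. Let $S$ be the union of $S_0$ and all batches in such an outcome. For $\gamma$ in the subinterval ending at $g$, Proposition 2 gives
$$L_K(H_\gamma,S)\le L_K(H_g,S)\le(1+\varepsilon/3)T(g)\le(1+\varepsilon/3)^2T(\gamma)\le(1+\varepsilon)T(\gamma).\qquad∎$$

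### Proof of Proposition 6

By rescaling we may take $\gamma=1$. We work in the Fock space (Bargmann, 1961) of real power series $g(t)=\sum_\beta g_\beta t^\beta$ in $d$ variables, with $\|g\|^2=\sum_\beta\beta!\,g_\beta^2$. The exponentials $e_y(t)=\exp\langle y,t\rangle$ satisfy $\langle e_y,e_{y'}\rangle=\exp\langle y,y'\rangle$. Thus $y\mapsto e^{-\|y\|^2/2}e_y$ is a feature map for the Gaussian kernel.

Fix a unit vector $u\in\mathbb R^d$. Let $a=\partial_u$, and let $a^*$ be multiplication by $\langle u,t\rangle$. On finite sums of polynomials times exponentials, these operators are adjoint to each other and $aa^*-a^*a=1$. Hence, for real $\tau$,
$$\|(a^*-\tau)g\|^2=\|(a-\tau)g\|^2+\|g\|^2.\tag{8}$$

Let $y_1,\dots,y_l$ be distinct points, $l\le m$, and let $f_1,\dots,f_l$ be the Gram–Schmidt orthonormalization of $e_{y_1},\dots,e_{y_l}$. We claim that
$$\big\|(a-\langle u,y_r\rangle)f_r\big\|^2\le r-1.\tag{9}$$
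The proof takes the trace of a commutator over an invariant subspace, in the spirit of Berger & Shaw (1973). Put $a_{sv}=\langle f_s,af_v\rangle$. Since $ae_y=\langle u,y\rangle e_y$, we have
$$af_r=\langle u,y_r\rangle f_r+\sum_{s<r}a_{sr}f_s.$$
Bessel's inequality and (8) give
$$\sum_{s<r}\sum_{v\le r}a_{sv}^2\le\sum_{s<r}\|a^*f_s\|^2=r-1+\sum_{s<r}\|af_s\|^2=r-1+\sum_{s<r}\sum_{v<r}a_{vs}^2.$$
Cancelling the common terms leaves $\sum_{s<r}a_{sr}^2\le r-1$, which is (9). The vectors $f_r$ do not depend on $u$, so (9) holds in every direction.

(a) Orthonormalize the exponentials of the distinct points within each group separately. Let $f$ and $f'$ be resulting vectors from different groups, attached to points $y$ and $y'$, and take $u=(y-y')/\|y-y'\|$. By (8) and (9),
$$\|(a+a^*-2\langle u,y\rangle)f\|\le2\sqrt m,$$
and likewise for $f'$ and $y'$. The operator $a+a^*$ is symmetric, so $2\|y-y'\|\,|\langle f,f'\rangle|\le4\sqrt m$. The Gram matrix of all these vectors therefore differs from the identity by at most $2\sqrt m/R$ in each entry, and by at most $\eta$ in operator norm. Consequently, if $g_b$ lies in the span of group $b$, then
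$$(1-\eta)\sum_b\|g_b\|^2\le\Big\|\sum_bg_b\Big\|^2\le(1+\eta)\sum_b\|g_b\|^2.$$
This is the assertion.

(b) Let $g=\sum_iv_ie_{y_i}$. Its homogeneous part of degree $j$ satisfies $\|g^{(j)}\|^2=v^\top G^{\circ j}v/j!$. By (9), $\|af_r\|^2\le\langle u,y_r\rangle^2+r-1\le m$. Expanding $g$ in the $f_r$ gives $\|\partial_ug\|^2\le m^2\|g\|^2$. Also, $\partial_ug=0$ when $u$ is orthogonal to all $y_i$. Summing over an orthonormal basis adapted to the span of the $y_i$, we obtain
$$\sum_jj\,\|g^{(j)}\|^2=\sum_u\|\partial_ug\|^2\le m^3\|g\|^2.$$
Hence $\sum_{j>J}\|g^{(j)}\|^2\le(m^3/J)\|g\|^2$. ∎

### Proof of Proposition 7

We need a standard consequence of Theorem 1(c). The argument is the one used for ridge leverage scores (Alaoui & Mahoney, 2015; Musco & Musco, 2017).

**Lemma 12.** *If $N(A)\le k$ with $k\ge1$, then $\Xi(A,S)\preceq I$ for some $S$ of size $\mathcal O(k)$.*

*Proof.* Apply Theorem 1(c) to $Y=A^{1/2}(I+A)^{-1/2}$, and let $S$ be the support of $D$. Then $A-A^{1/2}DA^{1/2}\preceq(I+A)/2$, that is, $A\preceq I+2A^{1/2}DA^{1/2}$. Let $\Pi$ project onto the orthogonal complement of the columns of $A^{1/2}$ indexed by $S$. It follows that $\Pi A\Pi\preceq I$. The matrix $\Xi(A,S)=A^{1/2}\Pi A^{1/2}$ has the same eigenvalues as $\Pi A\Pi$. ∎

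Now set
$$\eta=\varepsilon/12,\qquad m=\lceil(C_0K/\varepsilon)^2\rceil,\qquad J=\lceil m^3/\eta\rceil,\qquad\Lambda=2J,$$
where $C_0$ is a large absolute constant. In particular $m>5K/\eta$. Rescale the data so that $\gamma_1=1$. Let $y_i$ be $x_i$ minus the center of the ball containing its cell, so that $\|y_i\|\le1/\Lambda$. Let $G_{il}=\langle y_i,y_l\rangle$. Let $P_{il}=1$ if $x_i$ and $x_l$ share a cell, and $P_{il}=0$ otherwise. For $\gamma\in[\gamma_0,1]$ define the positive semidefinite matrices
$$G_j=P\circ G^{\circ j}\quad(G_0=P),\qquad M_\gamma=\sum_{j=0}^J\frac{\gamma^j}{j!}G_j.$$

*Step 1: reduction to $M_\gamma$.* Let $D=\operatorname{diag}(e^{-\gamma\|y_i\|^2/2})$, so that $(1-\eta)I\preceq D^2\preceq I$. By translation invariance within each cell,
$$P\circ H_\gamma=D\Big(\sum_{j\ge0}\frac{\gamma^j}{j!}G_j\Big)D.$$
The two parts of Proposition 6 therefore show that, on every principal submatrix of order at most $m$,
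$$(1-\eta)\,DM_\gamma D\preceq H_\gamma\preceq\frac{1+\eta}{1-\eta}\,DM_\gamma D.$$
In (2), the $i$th column of $I-W$ is supported on $S\cup\{i\}$. These inequalities thus carry over to $L_K(\cdot,S)$ whenever $|S|<m$. The description of $L_K$ by distances to a subspace shows that $L_K(DM_\gamma D,S)$ lies between $(1-\eta)L_K(M_\gamma,S)$ and $L_K(M_\gamma,S)$. Hence
$$(1-\eta)^2L_K(M_\gamma,S)\le L_K(H_\gamma,S)\le(1-\eta)^{-2}L_K(M_\gamma,S)\qquad\text{if }|S|<m.\tag{10}$$
Applying the left inequality to the set given by (5) for $H_\gamma$, we get
$$T_K(M_\gamma)\le(1-\eta)^{-3}T(\gamma)\le2T(\gamma).\tag{11}$$
With $c_\gamma=K/T(\gamma)$, it follows from (4) that $N(c_\gamma M_\gamma)\le3K$.

*Step 2: one matrix that dominates all $c_\gamma M_\gamma$.* For $0\le j\le J$ let
$$b_j=\max_{\gamma\in[\gamma_0,1]}\frac{c_\gamma\gamma^j}{j!},\qquad Q_j=\sum_{i\le j}\binom jiG_i.$$
Because $\gamma\le1$, the sequence $b_j$ is nonincreasing, and
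$$\frac{\gamma^j}{j!}Q_j=\sum_{i\le j}\frac{\gamma^j}{i!\,(j-i)!}G_i\preceq M_\gamma.$$
Evaluating at the bandwidth that attains $b_j$ gives $N(b_jQ_j)\le3K$.

For $j\ge1$ we have $Q_j=Q_1^{\circ j}$. Let $Q$ be the correlation matrix obtained from $Q_1$ by normalizing its diagonal. Then $Q_j=E_jQ^{\circ j}E_j$, where $E_j$ is diagonal and $(E_j^2)_{ii}=(1+\|y_i\|^2)^j\in[1,2]$ for $j\le J$. So each eigenvalue of $Q_j$ lies between the corresponding eigenvalue of $Q^{\circ j}$ and twice that value. Corollary 4 with $\kappa=3K$ now gives
$$N(b_jQ_k)\le48K\qquad\text{for }j\le k\le\min\{J,(1+1/q)j\}.\tag{12}$$
This also holds for $j=0$, where $k=0$.

Split $\{0,\dots,J\}$ into consecutive blocks $\{j_t,\dots,k_t\}$, with $j_1=0$, $k_t=\min\{J,\lfloor(1+1/q)j_t\rfloor\}$ and $j_{t+1}=k_t+1$. There are at most $2+q\log_2J$ blocks. Put
$$F=\sum_tb_{j_t}Q_{k_t}.$$
For every $\gamma\in[\gamma_0,1]$,
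$$F\succeq\sum_t\sum_{i=j_t}^{k_t}b_iG_i\succeq c_\gamma M_\gamma.$$
By (12) and subadditivity, $N(F)\le48K(2+q\log_2J)$.

*Step 3: the landmarks.* Lemma 12, applied to $F/\eta$, gives a set $S$ with
$$\Xi(F,S)\preceq\eta I,\qquad|S|=\mathcal O\big(Kq\ln J/\eta\big).$$
The hidden constant does not depend on $C_0$. Since $\ln J=\mathcal O(\ln(C_0K/\varepsilon))$ and $m\ge(C_0K/\varepsilon)^2$, a sufficiently large absolute $C_0$ ensures $|S|<m$. With $C_0$ fixed in this way, $|S|$ and $\Lambda$ satisfy the stated bounds.

By (1), $\Xi(M_\gamma,S)\preceq(\eta T(\gamma)/K)\,I$. Combining (3), (10) and (11) gives
$$L_K(H_\gamma,S)\le(1-\eta)^{-2}\big((1-\eta)^{-3}+\eta\big)T(\gamma)\le(1-\eta)^{-6}T(\gamma)\le(1+\varepsilon)T(\gamma).\qquad∎$$

### Proof of Theorem 8

It suffices to find, for each compact interval $\Gamma\subset(0,\infty)$, a set of the stated size that is accurate on $\Gamma$. Indeed, there are finitely many sets of instances, so one of them then works for infinitely many of the intervals $[1/s,s]$, $s\in\mathbb N$. Fix $\Gamma$, and let $\Lambda$ be as in Proposition 7. We cover $\Gamma$ by intervals and take the union of their landmark sets. Note that an interval whose endpoints have ratio $v>1$ is covered by $\lceil q\log_2v\rceil$ intervals of ratio $1+1/q$.

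*First bound.* Let $z_1,\dots,z_{K+1}$ be a farthest-first traversal of $X$ (Gonzalez, 1985). That is, $z_1$ is arbitrary and $z_{k+1}$ attains
$$\delta_k=\max_i\min_{a\le k}\|x_i-z_a\|.$$
Put $\delta_0=\infty$. The numbers $\delta_k$ are nonincreasing, and $z_1,\dots,z_{k+1}$ are at pairwise distance at least $\delta_k$. Every $\gamma\in\Gamma$ falls under at least one of the following cases.

1. **$\sqrt\gamma\,\delta_K\ge2\Lambda$.** By Proposition 6(a), the kernel matrix of $z_1,\dots,z_{K+1}$ is at least $I/2$. Eigenvalue interlacing gives $1/2\le T(\gamma)\le n$. These bandwidths are covered by $\lceil\log_2(2n)\rceil$ intervals on which $T$ at most doubles, and Proposition 5 applies to each.

2. **$1/\Lambda\le\sqrt\gamma\,\delta_k\le2\Lambda$ for some $1\le k\le K$.** These bandwidths lie in $K$ intervals of ratio $4\Lambda^4$. They are covered by $\mathcal O(Kq\ln\Lambda)$ intervals of ratio $1+1/q$, and Proposition 5 applies to each.

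3. **$\sqrt\gamma\,\delta_k\le1/\Lambda$ and $\sqrt\gamma\,\delta_{k-1}\ge2\Lambda$ for some $1\le k\le K$.** For fixed $k$ these bandwidths, if any, form an interval $[\gamma_0,\gamma_1]$. Assign each instance to a nearest point among $z_1,\dots,z_k$. The cells have radius at most $\delta_k\le1/(\Lambda\sqrt{\gamma_1})$. Points in different cells are at distance at least $\delta_{k-1}-2\delta_k\ge\Lambda/\sqrt{\gamma_0}$. Proposition 7 applies, once for each $k$.

The cases are exhaustive: if the first two fail, then the least $k$ with $\sqrt\gamma\,\delta_k<1/\Lambda$ satisfies the third. Since $q=\mathcal O(\ln(2K))$ and $\ln\Lambda=\mathcal O(\ln(2K/\varepsilon))$, adding up the sizes gives the first bound.

*Second bound.* Let $\delta$ be the smallest nonzero distance in $X$, so that the diameter is $\Delta\delta$. Where $\sqrt\gamma\,\Delta\delta\le1/\Lambda$, Proposition 7 applies with a single cell. Where $\sqrt\gamma\,\delta\ge\Lambda$, it applies with one cell for each distinct point. The remaining bandwidths lie in an interval of ratio $\Lambda^4\Delta^2$, which requires $\mathcal O(q\ln(\Lambda\Delta))$ applications of Proposition 5. ∎
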